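\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bal}{Bal}
\allowdisplaybreaks

\begin{document}
\title{Learning Weights for Matrix Completion\\ Near the Identifiability Threshold of Every Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under an unknown product sampling distribution, weighted nuclear norm minimization with weights estimated from the sampling pattern is known to recover incoherent matrices. We show that incoherence can be dropped altogether if the weights are also learned from the observed values. For every real $n\times n$ matrix of rank $r$ and every product distribution, we give a condition on ranks of submatrices which is necessary for the observations to determine the matrix. The same condition, strengthened by a factor $O(L\log n)$, is sufficient for exact recovery with learned weights. Here $L=O(1+\log r/\log(2/p_{\min}))$, where $p_{\min}$ is the least sampling probability. The factor is therefore $O(\log n)$, which is optimal, as soon as $p_{\min}\le r^{-\gamma}$ for a fixed $\gamma>0$. The weights are computed from a single sample by polynomially many convex programs, and the sample size does not depend on any condition number.
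\end{abstract}

\section{Introduction}
Matrix completion asks for a low rank matrix $M$ given a random set $\Omega$ of its entries. Since the work of Cand\`es and Recht \cite{CR}, recovery guarantees have usually been stated in terms of the coherence $\mu_0$ of $M$. Under uniform sampling, $O(\mu_0nr\log n)$ entries are now known to suffice for nuclear norm minimization \cite{Har1,Yan}. This improves on \cite{DC} and matches the worst case lower bound of \cite{CT}.

For non-uniform sampling one rescales rows and columns before taking the nuclear norm \cite{SS,FSSS}. Three results are the background for this article.
\begin{itemize}
\item Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW} proved exact recovery when the sampling probabilities dominate the leverage scores by a factor $\log^2n$. They deduced a guarantee for incoherent matrices with weights built from a known product distribution.
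\item Jo \cite{Jo} obtained that guarantee for an unknown product distribution, estimated from a separate first stage sample.
\item Hariri \cite{Har2} reduced $\log^2 n$ to $\log n$ for a product distribution designed from the leverage scores of $M$.
\end{itemize}
Each of these needs $M$ to be incoherent or the sampling to be adapted to its leverage scores. Yet coherence does not govern whether the observations determine $M$: multiplying one row by a large number can make the coherence nearly maximal without changing the information in the data.

Suitable weights undo such an imbalance \cite{For,CLMMPS}, but they depend on the unknown matrix. Wang, Zhang and Zhang \cite{WZZ} proposed learning them from the observed values. Their analysis gives additive estimates of the leverage scores, from a number of samples quadratic in the rank and in the condition number. Kelner, Li, Liu, Sidford and Tian \cite{KLLST} complete $99\%$ of the rows and columns of an arbitrary low rank matrix, and complete all of it under a quantitative regularity assumption. Our contributions are as follows.
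\begin{enumerate}
\item We learn weights that give exact recovery under a condition which involves only the sampling probabilities and the linear dependencies among the rows and among the columns of $M$. We assume neither incoherence nor genericity, and there is no first stage sample.
\item We show that, for each individual matrix and product distribution, this condition is necessary up to a factor $O(L\log n)$. This is a single logarithm when $p_{\min}\le r^{-\gamma}$, and is at most $O(\log n\log 2r)$ in every case.
\end{enumerate}

The weights come from the log-det heuristic \cite{FHB,MF}, run jointly with a diagonal rescaling. We prove that any approximate stationary point is accurate outside a small set of rows and columns, and that this set shrinks rapidly from one round to the next. The probabilistic input is an encoding argument in which one entropy potential pays for corrections at all scales. That principle appears in work of Burstein, Iosevich and Krause on restricted isometries \cite{BIK}; we use it with Gaussian relative entropy.

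Section 2 states the results, Section 3 proves the estimation lemmas, and Section 4 proves the recovery guarantees. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a\lesssim b$ for $a\le Cb$ with $C$ universal. Operations on vectors are entrywise. Projectors are orthogonal, $P^\perp=I-P$, and $|Y|=(Y^2)^{1/2}$ for symmetric $Y$.

\section{Main Results}
Let $M\in\mathbb R^{n\times n}$ have rank $r\ge1$, with $n\ge2$. Each position $(i,j)$ belongs to $\Omega$ independently, with an unknown probability $p_{ij}=p_i^rp_j^c\in(0,1]$. Put $p_{\min}=\min_{ij}p_{ij}$. For positive diagonal matrices $\bm R,\bm C$, consider
\begin{equation}\label{wnn}
\min_X\ \|\bm RX\bm C\|_*\quad\text{subject to }X_{ij}=M_{ij}\text{ for }(i,j)\in\Omega .
\end{equation}
Let $\mathcal S_r^*,\mathcal S_c^*$ index the $\lfloor n/(\mu_0r)\rfloor$ smallest entries of $p^r,p^c$. The main theorem of \cite{Jo} assumes that
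\begin{equation}\label{old}
p_j^c\sum_{i'\in\mathcal S_r^*}p_{i'}^r\ge\lambda,\qquad p_i^r\sum_{j'\in\mathcal S_c^*}p_{j'}^c\ge\lambda\qquad\text{for all }i,j,
\end{equation}
with $\lambda$ a large multiple of $\log^2(2n)$. It concludes that \eqref{wnn} recovers $M$ with high probability when the weights are proportional to the square roots of the empirical marginals. The marginals are estimated from at least order $n^2\log n$ additional draws of positions. We replace \eqref{old} by the following condition.

\begin{definition}
For a set $S$ of rows, or a set $S$ of columns, let $d(S)$ be the amount by which the rank of $M$ drops when $S$ is deleted. The pair $(M,p)$ has \emph{margin $\lambda$} if, for all $i,j$, all sets $S$ of rows and all sets $S'$ of columns,
\begin{equation}\label{margin}
p_j^c\sum_{i'\in S}p_{i'}^r\ge\lambda\, d(S),\qquad p_i^r\sum_{j'\in S'}p_{j'}^c\ge\lambda\, d(S').
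\end{equation}
\end{definition}

To treat rows and columns together, let $\mathcal I$ be the disjoint union of the $n$ row indices and the $n$ column indices. The \emph{dilation} of $X$ is $\bm X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. For a positive vector $w\in\mathbb R^{\mathcal I}$, set
\[
X[w]=\diag(w)\,\bm X\diag(w).
\]
For $S\subset\mathcal I$, write $\theta(S)=\sum_{v\in S}\theta_v$ for a vector and $Z(S)=\sum_{v\in S}Z_{vv}$ for a matrix. The least entry of a vector $\theta$ is $\theta_*$. ``Block diagonal'' refers to the division of $\mathcal I$ into rows and columns.

To a pair $(X,w)$ we attach
\[
\Pi=|X[w]|\,(I+|X[w]|)^{-1},\qquad \|Z\|_\Pi=\|(I-\Pi)^{1/2}Z(I-\Pi)^{1/2}\|_* .
\]
Given positive vectors $\bar w$ and $\vartheta$, let $\Bal(X,\bar w,\vartheta)$ be a minimizer over $0<w\le\bar w$ of
\[
\Phi(X,w)=\log\det(I+|X[w]|)+2\sum_v\vartheta_v\log(\bar w_v/w_v).
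\]

\paragraph{The learning procedure.} The inputs are the observations, an integer $L\ge2$, and any $\kappa\ge1$ such that the nonzero singular values of all submatrices of $M$ lie in $[1/\kappa,\kappa]$. For integer entries of magnitude at most $2^b$, one may take $\kappa=(n2^b)^n$. With universal constants $c_1,\beta$ chosen in Section 4, put
\[
\Lambda=c_1\log(2n),\qquad \eta=n^{-2},\qquad\Gamma=(2n\kappa)^3,\qquad T=\Gamma^{2n+2}.
\]
\begin{enumerate}
\item Give each element of $\Omega$ an independent uniform label in $\{0,\dots,L+1\}$. Let $\Omega_l$ consist of the elements with label at most $l$.
\item Let $N_v$ count the elements of $\Omega_0$ in row or column $v$, and abort if some $N_v=0$. For rows $i$ and columns $j$, set
\[
\hat p_{ij}=\frac{N_iN_j}{|\Omega_0|},\qquad\theta_i=\frac{\min_j\hat p_{ij}}{8\Lambda},\qquad\theta_j=\frac{\min_i\hat p_{ij}}{8\Lambda},\qquad w^{(0)}=\sqrt{\theta/\theta_*}.
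\]
\item For $l=1,\dots,L$, perform the following two steps.
\begin{itemize}
\item \emph{Fit.} Start with $X$ equal to $M$ on $\Omega_l$ and zero elsewhere. Compute $w=\Bal(X,T^2w^{(l-1)},\theta)$ and the matrix $\Pi$ of $(X,w)$. Let $X'$ minimize $\|X'[w]\|_\Pi$ among matrices that agree with $M$ on $\Omega_l$. If $\|X'[w]\|_\Pi<\|X[w]\|_\Pi-\eta$, replace $X$ by $X'$ and recompute $w,\Pi,X'$. Otherwise stop.
\item \emph{Rebalance.} Set $w^{(l)}=1\vee\Bal(X,T\bm 1,\beta\theta)$.
\end{itemize}
\item Take the row and column parts of $w^{(L)}$ as the diagonals of $\bm R$ and $\bm C$.
\end{enumerate}
Since $\theta_v/\theta_*$ is a ratio of two counts, it is at most $n$. Hence $1\le w^{(l)}\le T$ for all $l$.

The analysis rests on two estimation lemmas. The first concerns the counts. Write $\bar p_{ij}=p_{ij}/(L+2)$.

\begin{lemma}\label{counts}
Suppose $(M,p)$ has margin $c_0L\log(2n)$, where $c_0$ is large enough and $K_1:=c_0/(128c_1)\ge8$. With probability at least $1-(2n)^{-12}$, for all $i,j,v$ and every set $S$ of rows or of columns,
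\begin{equation}\label{budget}
\bar p_{ij}\ge\Lambda\theta_i\theta_j/\theta_*,\qquad\theta(S)\ge K_1d(S),\qquad\Lambda\eta\le\theta_*\le p_{\min}/\Lambda,\qquad\theta_v\le1/\Lambda .
\end{equation}
\end{lemma}

The second controls all matrices with small rows and columns that vanish on a sample. Its uniformity is what lets the fitting loop reuse the same observations.

\begin{lemma}\label{null}
Let $K\ge1$ and $\epsilon>0$, and let $c_1$ be large enough in terms of $K$ and $\epsilon$. Fix $t\ge1$, a positive vector $\theta$, and a block diagonal projector $P$ with $P_{vv}\le K\theta_v$ for all $v$. Let $\Omega'$ contain the positions independently, with probabilities at least $\Lambda\theta_i\theta_j/\theta_*$. With probability at least $1-(2n)^{-t}$, every dilation $H$ that vanishes on $\Omega'$ and has $(H^2)_{vv}\le K\theta_v$ for all $v$ satisfies
\[
\|H\|_F^2\le\epsilon\left(\|P^\perp HP^\perp\|_*+t\theta_*\right).
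\]
\end{lemma}

We can now state the recovery guarantee and its converse.

\begin{theorem}\label{main}
There are universal constants $c_0,c_1,\beta>0$ with the following property. Let $M$ be any real $n\times n$ matrix of rank $r$, and let $L$ be an integer with
\begin{equation}\label{rounds}
L\ge1+\frac{\log(2r)}{\log(2/p_{\min})}.
\end{equation}
If $(M,p)$ has margin $c_0L\log(2n)$, then with probability at least $1-(2n)^{-10}$, $M$ is the unique optimum of \eqref{wnn} with the learned weights. The procedure solves $O(Ln^4\log(2n\kappa))$ convex programs, each in $O(n^2)$ variables.
\end{theorem}

\begin{theorem}\label{converse}
If, with probability at least $1/2$, $M$ is the only rank $r$ matrix with its values on $\Omega$, then $(M,p)$ has margin $1/2$.
\end{theorem}

Thus, if a product distribution $q$ determines $M$ with probability $1/2$, then \eqref{wnn} recovers $M$ under $p=2c_0L\log(2n)\,q$, provided $p\le1$ and \eqref{rounds} holds. Convex programs are taken to be solved exactly, as \eqref{wnn} is in \cite{Jo}.

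\medskip
\noindent\emph{Note 1.} Condition \eqref{old} implies margin $\lambda$ (Section 4.5), and $L=\lceil\log_2(4r)\rceil$ always satisfies \eqref{rounds}. So, up to the constant, Theorem \ref{main} covers every instance of the theorem of \cite{Jo}. In fact, under \eqref{old} with $\lambda=2c_0\log(2n)$, the conclusion holds with $L=2$ whether or not \eqref{rounds} does. This special case can also be assembled from \cite{CBSW,Har2}. The new content of Theorem \ref{main} is the passage from \eqref{old} to \eqref{margin}.

\medskip
\noindent\emph{Note 2.} Let $\tau$ be the least value of $|S|/d(S)$ over sets of rows and sets of columns with $d(S)>0$. Under uniform sampling at rate $p$, the best margin is $p\tau$. Hence, for \emph{every} matrix with $\tau\ge n^{\gamma}$,
\[
\frac{n^2}{2\tau}\ \text{ expected entries are necessary, and }\ O_\gamma\Big(\frac{n^2\log n}{\tau}\Big)\ \text{ are sufficient.}
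\]
Always $\tau\ge n/(\mu_0r)$, but $\tau$ can equal $n/r$ while $\mu_0$ is of order $n/r$, in which case the coherence bounds are vacuous. The logarithm cannot be removed. If $M$ consists of $r$ diagonal all-ones blocks of size $\tau=n/r\ge n^\gamma$, then at rate $p=\log n/(2\tau)$ some row is unobserved within its block with probability tending to one, as in \cite{CT}.

\section{Empirical Estimation}
\subsection{Proof of Lemma \ref{counts}}
\begin{proof}
Taking all rows or all columns in \eqref{margin} gives $\mathbb EN_v\ge\frac12c_0\log(2n)$. By the Chernoff bound, with the stated probability every $N_v$ is within a factor $2$ of its mean, and then so is $|\Omega_0|$. The product form gives $\mathbb EN_i\,\mathbb EN_j/\mathbb E|\Omega_0|=\bar p_{ij}$. Hence $\bar p_{ij}/8\le\hat p_{ij}\le8\bar p_{ij}$.

Since $\hat p$ also has product form, $\Lambda\theta_i\theta_j/\theta_*=\hat p_{ij}/8\le\bar p_{ij}$. This implies $\theta_v\le1/\Lambda$ and $\theta_*\le p_{\min}/\Lambda$. For a set $S$ of rows,
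\begin{equation}\label{thetaS}
\theta(S)\ge\frac{\min_jp_j^c\sum_{i\in S}p_i^r}{64\Lambda(L+2)}\ge K_1d(S),
\end{equation}
and likewise for columns. In particular, some row $i$ and some column $j$ have $\theta_i,\theta_j\ge1/n$. Therefore $1\ge\bar p_{ij}\ge\Lambda\eta/\theta_*$.
\end{proof}

\subsection{Proof of Lemma \ref{null}}
For positive definite matrices indexed by $\mathcal I$, define
\[
\mathcal D(\Sigma,\Sigma_0)=\tr(\Sigma_0^{-1}\Sigma)-\log\det(\Sigma_0^{-1}\Sigma)-2n\ge0 .
\]
We will use the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. In sums over $i,j$, the index $i$ is a row and $j$ is a column.

\begin{lemma}\label{code}
Fix $\Sigma_0\succ0$ and $t\ge1$. Let $\Omega'$ contain the positions independently with probabilities $\pi_{ij}$. With probability at least $1-(2n)^{-t}$, the following holds for every $\Sigma\succ0$ that vanishes on $\Omega'$ and every $B\subset\mathcal I$ with $\Sigma_{vv}\le1$ off $B$:
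\[
\sum_{i,j\notin B}\pi_{ij}\Sigma_{ij}^2\lesssim\log(2n)\,\big(t+|B|+\mathcal D(\Sigma,\Sigma_0)\big).
\]
\end{lemma}

\begin{proof}
Given $\Sigma$ and $B$, we build an approximation $\hat\Sigma$, starting at $\Sigma_0$ and passing through levels $k=1,2,\dots$ with tolerances $u_k=2^{-k}$. At a level with tolerance $u$, consider the vectors $z=(e_i\pm e_j)/2$ with $i,j\notin B$. Put $a=z^T\Sigma z\in[0,1]$ and $\hat a=z^T\hat\Sigma z$. While some $z$ has $|\hat a-a|\ge u$, add $\xi zz^T$ to $\hat\Sigma^{-1}$, where $\xi=\pm u/4$ has the sign of $\hat a-a$.

With the same sign, $\xi\hat a\ge\xi(a\pm u)\ge-1/8$, so $\hat\Sigma$ stays positive definite. The change in $\mathcal D(\Sigma,\hat\Sigma)$ is
\[
\xi a-\log(1+\xi\hat a)\le\xi a-\log(1+\xi(a\pm u))\le-\frac{u^2}4+\frac94\cdot\frac{u^2}{16}\le-\frac{u^2}{10}.
\]
Thus the numbers $m_k$ of updates at the levels satisfy $\sum_km_ku_k^2\le10\,\mathcal D(\Sigma,\Sigma_0)$.

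At the end of level $k$, polarization gives $|\hat\Sigma_{ij}-\Sigma_{ij}|<2u_k$ for $i,j\notin B$. Let $F_k$ be the set of positions with $i,j\notin B$ and $|\hat\Sigma_{ij}|>2u_k$ at that moment. Then $F_k$ misses $\Omega'$, and it contains every position with $i,j\notin B$ and $|\Sigma_{ij}|>4u_k$.

The set $F_k$ is determined by a word listing the elements of $B$, the data $(i,j,\pm,\pm)$ of each update, and a stop symbol after each level. This word has length $|B|+k+m_1+\dots+m_k$, over an alphabet of size $4n^2+2n+1\le(2n)^3/2$. A fixed set $F$ misses $\Omega'$ with probability at most $e^{-\pi(F)}$. By a union bound, except with probability $\sum_{m\ge1}2^{-m}(2n)^{-t}$, every word of any length $m$ whose set $F$ misses $\Omega'$ has $\pi(F)\le(3m+t)\log(2n)$.

For $i,j\notin B$ we have $|\Sigma_{ij}|\le1$, so $\Sigma_{ij}^2\le64\sum_ku_k^2\,\bm 1\{|\Sigma_{ij}|>4u_k\}$. Hence, on the event above,
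\[
\sum_{i,j\notin B}\pi_{ij}\Sigma_{ij}^2\le64\sum_ku_k^2\pi(F_k)\lesssim\log(2n)\Big(t+|B|+\sum_km_ku_k^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{null}]
Put
\[
N=P^\perp HP^\perp,\qquad W=H(I-P/2),\qquad Q=|N|+W^TW,\qquad q=\|N\|_*+\|H\|_F^2 .
\]
Then $Q$ is block diagonal and $\tr Q\le q$. Since $H=N+PW+W^TP$ and $(P\mp W)^T(P\mp W)\succeq0$, we have $\pm H\preceq P+Q$. Define
\[
\Sigma_0=\theta_*I+2P,\qquad\Sigma_1=\Sigma_0+2Q,\qquad\Sigma=\Sigma_1+H,\qquad A=\Sigma_1^{-1/2}H\Sigma_1^{-1/2}.
\]
Thus $\|A\|\le1/2$, $\Sigma\succ0$ and $\Sigma_{ij}=H_{ij}$. The block structure gives $\tr A=\tr(\Sigma_0^{-1}H)=0$. Both $\Sigma_1^{-1/2}P$ and $\Sigma_1^{-1/2}|N|^{1/2}$ are contractions, and $\Sigma_1\succeq\theta_*I$. Therefore
\[
\|A\|_F\le\theta_*^{-1/2}\big(2\|W\|_F+\|N\|_*^{1/2}\big)\le3\sqrt{q/\theta_*}.
\]
Using $\det\Sigma_1\ge\det\Sigma_0$, we obtain
\[
\mathcal D(\Sigma,\Sigma_0)\le2\tr(\Sigma_0^{-1}Q)-\log\det(I+A)\le2q/\theta_*+\|A\|_F^2\le11q/\theta_* .
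\]

Fix $K'\ge K$ and let $B=\{v:Q_{vv}>K'\theta_v\}$. Then $\theta(B)\le q/K'$, $|B|\le q/\theta_*$, and $\Sigma_{vv}\le5K'\theta_v$ off $B$. Multiply $\Sigma$ and $\Sigma_0$ on both sides by $\diag(5K'\theta)^{-1/2}$. This preserves $\mathcal D$, and the rescaled $\Sigma_0$ does not depend on $H$. So Lemma \ref{code} gives, simultaneously for all $H$,
\[
\sum_{i,j\notin B}H_{ij}^2\lesssim\frac{K'^2}{c_1}(t\theta_*+q).
\]
The entries of $H$ with an index in $B$ contribute at most $2K\theta(B)\le2Kq/K'$ to $\|H\|_F^2$. Choosing $K'$ and then $c_1$ large, we get $\|H\|_F^2\le\frac{\epsilon}{1+\epsilon}(t\theta_*+q)$, which rearranges to the claim.
\end{proof}

\section{Matrix Completion Guarantees}
Sections 4.1 and 4.2 are deterministic. Section 4.3 combines them with Lemma \ref{null} to analyze one round, and Sections 4.4 and 4.5 prove the theorems. In Sections 4.1--4.3 we assume \eqref{budget}.

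Let $\mathcal U\subset\mathbb R^{\mathcal I}$ be the range of $\bm M$, which is the direct sum of the column and row spaces of $M$. Let $u_v\in\mathbb R^{2r}$ be the rows of a basis matrix of $\mathcal U$. The projector $P_w$ onto $\diag(w)\mathcal U$ is block diagonal, and its diagonal lists the leverage scores of the weighted matrix. Explicitly,
\[
(P_w)_{vv'}=w_vw_{v'}\,u_v^T\Big(\sum_{y\in\mathcal I}w_y^2u_yu_y^T\Big)^{-1}u_{v'} .
\]
For any $S\subset\mathcal I$, let $d(S)=2r-\dim\operatorname{span}\{u_v:v\notin S\}$. This is the dimension of the space of vectors in $\mathcal U$ supported on $S$. It is the sum of the rank drops of the row and column parts of $S$, so $\theta(S)\ge K_1d(S)$ for all $S\subset\mathcal I$.

\subsection{Reweighting a Subspace}
Part (d) of the next lemma is a variant of the coherence reducing reweighting of \cite{CLMMPS}.

\begin{lemma}\label{basic}
\begin{enumerate}[(a)]
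\item Let $E$ be diagonal, with $0\prec E\preceq I$ and $E_{vv}=1$ off $B$. If $P$ and $P'$ project onto subspaces $\mathcal L$ and $E\mathcal L$, then $\|P-P'\|_F^2\le2P(B)$.
\item If $f\le g$ on $S$ and $f\ge g$ off $S$, then $P_f(S)\le P_g(S)$.
\item Any two projectors satisfy $P(S)\le2P'(S)+2\|P-P'\|_F^2$.
\item Given $\bar w>0$, $a\ge1/4$ and $Z\in\mathbb R^{n\times n}$, there is $0<f\le\bar w$ such that $(P_f)_{vv}+(Z[f]^2)_{vv}\le a\theta_v$ for all $v$, with equality whenever $f_v<\bar w_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ranks agree, so $\|P-P'\|_F^2=2\|P'^\perp P\|_F^2=2\|P'^\perp(I-E)P\|_F^2\le2P(B)$.

(b) Let $G_1$ and $G_2$ be the sums of $w_v^2u_vu_v^T$ over $S$ and over its complement. Then
\[
P_w(S)=\tr\big(G_1(G_1+G_2)^{-1}\big)=2r-\tr\big(G_2(G_1+G_2)^{-1}\big).
\]
The first expression decreases in $G_2$, and the second increases in $G_1$.

(c) $P(S)$ is the squared Frobenius norm of the rows of $P$ indexed by $S$.

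(d) Minimize
\[
\Psi(f)=\log\det\Big(\sum_vf_v^2u_vu_v^T\Big)+\tfrac12\|Z[f]\|_F^2-a\sum_v\theta_v\log f_v^2
\]
over $0<f\le\bar w$. The derivative in $\log f_v^2$ is $(P_f)_{vv}+(Z[f]^2)_{vv}-a\theta_v$, so any minimizer has the stated properties. To see that one exists, put $x_v=\log(\bar w_v^2/f_v^2)\ge0$. Choose a basis $\{u_v:v\in V\}$ greedily, in order of increasing $x_v$. For each $y$, exactly $d(\{x>y\})$ elements of $V$ lie in $\{x>y\}$. Integrating over $y>0$ gives $x(V)\le\sum_v\theta_vx_v/K_1$. Keeping only the terms in $V$ in the determinant, we find $\Psi(f)\ge\mathrm{const}+(a-1/K_1)\sum_v\theta_vx_v$. So $\Psi$ is coercive.
\end{proof}

\begin{definition}
The \emph{defect} $\delta(\bar w)$ of a positive vector $\bar w$ is the least value of $\theta(\{g<\bar w\})$ over all $0<g\le\bar w$ with $(P_g)_{vv}\le\theta_v/4$ for every $v$.
\end{definition}

The defect is unchanged when $\bar w$ is multiplied by a scalar. It is either zero or at least $\theta_*$. By Lemma \ref{basic}(d) with $Z=0$ and $a=1/4$, it is at most $8r$. Our goal is to show that $\delta(w^{(L)})=0$.

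Lemma \ref{null} concerns a fixed projector, whereas the weights found in a round depend on that round's sample. The next lemma supplies a short list of projectors that can be fixed in advance.

\begin{lemma}\label{list}
Fix $K\ge1$ and $\bar w>0$. Let $s=0$ if $\delta(\bar w)\le1/(2K)$, and $s=\delta(\bar w)\log(2n)$ otherwise. There is a family $\mathcal F$ of at most $(2n)^{C_Ks}$ block diagonal projectors, each with diagonal at most $6K\theta$, with the following property. Let $0<f\le\bar w$ satisfy $(P_f)_{vv}\le K\theta_v$ for all $v$, and put
\[
\rho=\max_{S\subset\{f<\bar w\}}\big(\theta(S)-2P_f(S)\big)\ge0 .
\]
Then there are $P_0\in\mathcal F$ and a vector $z$ with $(3K)^{-1/2}\le z\le4$ such that $\|P_{zf}-P_0\|_F^2\le C_K(\rho+\eta)$. Here $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Fix $g$ attaining $\delta=\delta(\bar w)$, and let $B_0=\{g<\bar w\}$. Given $f$, put $f'=f\vee g$ and define two subsets of $\{f<\bar w\}$:
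\[
S_1=\{f<g\},\qquad S_2=\{v:f'_v<\bar w_v,\ (P_{f'})_{vv}<\theta_v/8\}.
\]
We apply Lemma \ref{basic}. By (b), $P_f(S_1)\le P_g(S_1)\le\theta(S_1)/4$, so $\theta(S_1)\le2\rho$. Comparing $f'$ with whichever of $f,g$ is larger at $v$, part (b) with $S=\{v\}$ gives $(P_{f'})_{vv}\le K\theta_v$. By (a), $\|P_f-P_{f'}\|_F^2\le4K\rho$. By (c),
\[
\theta(S_2)\le\rho+2P_f(S_2)\le17K\rho+\theta(S_2)/2 .
\]
Hence $\theta(S_1\cup S_2)\le36K\rho$.

Let $G=\sum_vf_v'^2u_vu_v^T$. Off $B_0$ we have $f'=\bar w$, and $P_{f'}(B_0)\le K\delta$. We claim that $G/2\preceq\hat G\preceq2G$ for some
\begin{equation}\label{sparse}
\hat G=\sum_{v\notin B_0}\bar w_v^2u_vu_v^T+\sum_{v\in V}x_vu_vu_v^T,\qquad|V|\le64Ks,\quad x\ge0 .
\end{equation}
If $K\delta\le1/2$, take $V=\emptyset$. Otherwise we sample as in \cite{SpSr}. Keep each term with $v\in B_0$ independently with probability $1\wedge32(P_{f'})_{vv}\log(2n)$, and divide it by that probability. The matrix Chernoff bound \cite{Tropp} states that a sum of independent positive semidefinite $2r\times2r$ matrices of norm at most $b$, with expected sum $I$, lies between $I/2$ and $2I$ except with probability $4re^{-1/(8b)}$. It applies with $b=1/(32\log 2n)$ after conjugating by $G^{-1/2}$ and splitting the deterministic terms into small pieces. Markov's inequality bounds $|V|$ with probability at least $1/2$, and the claim follows.

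Now define $\hat f>0$ by
\[
\hat f_v^{-2}=\bar w_v^{-2}+u_v^T\hat G^{-1}u_v/\theta_v .
\]
Then $(f'_v/\hat f_v)^2\le1+2K\le3K$ for all $v$, and $(f'_v/\hat f_v)^2\ge1/16$ off $S_2$. The first bound gives $\sum_v\hat f_v^2u_vu_v^T\succeq\hat G/(6K)$, whence $(P_{\hat f})_{vv}\le6K\theta_v$. Take $z=4\wedge(\hat f/f)$. Then $z\ge(3K)^{-1/2}$ and $zf\le\hat f$, with $zf=\hat f$ off $S_1\cup S_2$. Lemma \ref{basic}(a) yields $\|P_{zf}-P_{\hat f}\|_F^2\le12K\cdot36K\rho$.

It remains to cover the possible projectors $P_{\hat f}$, which depend only on $(V,x)$. If $s=0$ there is only one. Otherwise fix $V$, and write $(P_{\hat f})_{vv'}=\hat f_v\hat f_{v'}y_{vv'}$. By Cramer's rule, $\hat f_v^2$ and $y_{vv'}$ are rational functions of $x$ of degree $n^{O(1)}$, with denominators that are positive when $\hat G\succ0$. The signs of the $n^{O(1)}$ functions
\[
y_{vv'}\qquad\text{and}\qquad\hat f_v^2\hat f_{v'}^2y_{vv'}^2-k^2(2n)^{-4},\quad k=0,1,\dots,(2n)^2,
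\]
determine each entry of $P_{\hat f}$ to within $(2n)^{-2}$. They therefore determine $P_{\hat f}$ to within squared Frobenius distance $\eta$.

A list of $a$ polynomials of degree at most $D$ in $m\le a$ real variables has at most $(CDa/m)^m$ sign patterns, zeros included \cite{War,PR}. So each $V$ gives $(2n)^{O(|V|)}$ patterns. For every $V$ with $|V|\le64Ks$ and every pattern, put into $\mathcal F$ one corresponding projector with diagonal at most $6K\theta$, if there is one. This family has the required size and approximation property.
\end{proof}

\subsection{Stationary Points of the Fitting Loop}
\begin{lemma}\label{loop}
The problem defining $\Bal(X,\bar w,\vartheta)$ is convex in $\log w$ and has a minimizer. Any minimizer satisfies
\begin{equation}\label{kkt}
\Pi_{vv}\le\vartheta_v\ \text{ for all }v,\qquad\Pi_{vv}=\vartheta_v\ \text{ whenever }w_v<\bar w_v .
\end{equation}
Each fitting loop stops after $O(n^4\log(2n\kappa))$ iterations.
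\end{lemma}

\begin{proof}
The product of the $k$ largest singular values of $X[w]$ is the operator norm of its $k$th exterior power. That power is a diagonal scaling of a fixed matrix, so the product is log-convex in $\log w$ by the three lines theorem. The function $y\mapsto\sum_k\log(1+e^{y_k})$ is symmetric, convex and increasing. Convexity of $\Phi$ now follows by weak majorization.

A minimizer exists because $\Phi\to\infty$ as any $w_v\to0$. The rank of $X[w]$ does not depend on $w$, so $\Phi$ is differentiable in $w$, with $\partial\Phi/\partial\log w_v=2\Pi_{vv}-2\vartheta_v$. This gives \eqref{kkt}.

For the iteration count we use the usual majorization of the log-det objective \cite{FHB,MF}. Let $Y=X[w]$, $Y'=X'[w]$, $A=I+|Y|=(I-\Pi)^{-1}$, and
\[
Z=A^{1/2}\,|A^{-1/2}Y'A^{-1/2}|\,A^{1/2}.
\]
Then $\pm Y'\preceq Z$, so $Y'=Z^{1/2}WZ^{1/2}$ for a contraction $W$. Horn's inequality for singular values of products, followed by concavity of $\log\det$, gives
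\[
\log\det(I+|Y'|)\le\log\det(I+Z)\le\log\det A+\tr A^{-1}(Z-|Y|)=\log\det A+\|Y'\|_\Pi-\|Y\|_\Pi .
\]
So each replacement of $X$ lowers $\Phi$ by at least $\eta$, and recomputing $w$ does not raise it. Since $\Phi\ge0$ and initially $\Phi\le2n\log(1+T^6n\kappa)\lesssim n^2\log(2n\kappa)$, the count follows.
\end{proof}

The next lemma is the core of the proof. It compares $\Pi$, which the procedure sees, with the projector $P_f$, which it does not. The weights $f$ exist only in the analysis. They will suppress large errors that the sample has failed to reveal.

\begin{lemma}\label{compare}
There are universal constants $K_0,C_0\ge1$ for which the following holds. Suppose that $\vartheta(S)\ge K_0d(S)$ for all $S$, that $\bar w_*\ge T$, and that $w=\Bal(X,\bar w,\vartheta)$. Let $0<f\le w$, and put
\[
B=\{f<w\},\qquad H=(X-M)[f],\qquad\omega=\vartheta(B)+\|H\|_F^2+\eta .
\]
If $\|X[w]-H\|_\Pi\ge\|X[w]\|_\Pi-\eta$, then
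\begin{enumerate}[(a)]
\item $P_f(S)\le4\vartheta(S)+C_0\omega$ for all $S$;
\item $\vartheta(S)\le2P_f(S)+C_0\omega$ for all $S\subset\{f<\bar w\}$;
\item $\|P_f^\perp HP_f^\perp\|_*\le C_0\omega$;
\item $\vartheta(\{f<\bar w_*\Gamma^{-2n}\})\le C_0\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_f$, $Y=X[w]$ and $E=\diag(f/w)$, so that $EYE=M[f]+H$. Let $Q_s$ be the spectral projector of $|Y|$ for $(s,\infty)$, and let $Q'_s$ project onto the range of $EQ_s$. We have $Q_s\preceq(1+1/s)\Pi$. By \eqref{kkt} and Lemma \ref{basic}(a),
\begin{equation}\label{QQ}
\|Q_s-Q_s'\|_F^2\le4\omega\qquad(s\ge1).
\end{equation}

\emph{Step 1: a gap in the weights.} One of the $2n+1$ intervals $(\bar w_*\Gamma^{-k-1},\bar w_*\Gamma^{-k})$, $0\le k\le2n$, contains no $f_v$. Let $t\ge\Gamma^2$ be its upper endpoint, and set
\[
J=\{f<t\}\subset\{f<\bar w\},\qquad\omega'=\omega+d(J).
\]
Note that $f\le t/\Gamma$ on $J$. By Sylvester's rank inequality, the principal submatrix of $\bm M$ on $J^c$ has rank at least $2r-2d(J)$. After weighting by $f$, its nonzero singular values are at least $t^2/\kappa\ge\Gamma^2$. Hence
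\begin{equation}\label{huge}
M[f]\text{ has at least }2r-2d(J)\text{ singular values that are at least }\Gamma^2 .
\end{equation}
Next consider $x=\bm My$, with $y$ in the span of the rows of $\bm M$ indexed by $J^c$. These $x$ form a subspace of $\mathcal U$ of codimension $d(J)$. They satisfy $\|x_J\|\le\kappa\|y\|\le\kappa^2\|x_{J^c}\|$, so $\|(fx)_J\|\le\kappa^2\Gamma^{-1}\|fx\|$. Summing over an orthonormal basis of $\diag(f)\mathcal U$ adapted to the image of this subspace gives
\begin{equation}\label{light}
P(J)\le d(J)+2n\kappa^4\Gamma^{-2}\le\omega' .
\end{equation}

\emph{Step 2: $Y$ has few large singular values.} We have $\|(I-E)Q_{1/8}\|_F^2\le Q_{1/8}(B)\le9\omega$. So the range of $Q_{1/8}$ has a subspace of codimension $m\le36\omega$ on which $\|Ex\|\ge\|x\|/2$. By the min-max principle, $\sigma_k(EZ)\ge\sigma_{k+m}(Z)/2$ for every matrix $Z$ whose range lies in that of $Q_{1/8}$. Apply this to $Z=YQ_{1/8}$ and then to $Z=YQ_{1/8}E$. We get
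\[
\sigma_k(EYQ_{1/8}E)>1/4\qquad\text{for }k\le\rank Q_1-2m,
\]
and therefore $\sigma_k(EYE)>1/8$ for these $k$. On the other hand, $M[f]$ has rank $2r$, so $M[f]+H$ has at most $2r+64\|H\|_F^2$ singular values above $1/8$. Thus
\begin{equation}\label{rank}
\rank Q_1\le2r+136\,\omega .
\end{equation}

\emph{Step 3: the large part of $Y$ is aligned with $P$.} Let $x$ be a unit eigenvector of $M[f]$ whose eigenvalue $\lambda$ has $|\lambda|\ge\Gamma^2$. Since $\lambda x=EYEx-Hx$ and $\|Q_\Gamma'^\perp EY\|\le\Gamma$, we have $\|Q_\Gamma'^\perp x\|\le1/\Gamma+\|Hx\|$. Summing over an eigenbasis of the range of $M[f]$, and using \eqref{huge}, we obtain
\[
\|Q_\Gamma'^\perp P\|_F^2\le2d(J)+4n\Gamma^{-2}+2\|H\|_F^2\lesssim\omega' .
\]
In particular $2r-\rank Q_\Gamma\lesssim\omega'$. Together with \eqref{rank}, this gives
\begin{align*}
\|Q_1-Q_\Gamma\|_F^2&=\rank Q_1-\rank Q_\Gamma\lesssim\omega',\\
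\|Q'_\Gamma-P\|_F^2&=2\|Q_\Gamma'^\perp P\|_F^2+\rank Q_\Gamma-2r\lesssim\omega' .
\end{align*}
By \eqref{QQ}, the projectors $P,Q_1,Q_1',Q_\Gamma$ are within Frobenius distance $O(\sqrt{\omega'})$ of one another. Since $\|(I-\Pi)^{1/2}Q_\Gamma\|_F^2\le2n/\Gamma\le\eta$, it follows that
\begin{equation}\label{cheap}
\|(I-\Pi)^{1/2}P\|_F+\|(I-\Pi)^{1/2}Q_1'\|_F\lesssim\sqrt{\omega'} .
\end{equation}

\emph{Step 4: the rest of $Y$ has small nuclear norm.} Let $N=YQ_1^\perp$ and $\nu=\|N\|_*$. Then $|N|\preceq2\Pi$ and $\|N\|_F^2\le\nu$. Put
\[
G=H-ENE=EYQ_1E-M[f].
\]
The first expression shows that $\|G\|_F\le\sqrt\omega+\sqrt\nu$. The second shows that $Q_1'^\perp GP^\perp=0$, that is, $G=Q_1'GP^\perp+GP$. By \eqref{cheap} and the inequality $\|Z_1Z_2\|_*\le\|Z_1\|_F\|Z_2\|_F$,
\[
\|G\|_\Pi\lesssim\sqrt{\omega'}(\sqrt\omega+\sqrt\nu),\qquad
\|N-ENE\|_*\le2\big\|(I-E)|N|^{1/2}\big\|_F\sqrt\nu\le2\sqrt{2\omega\nu}.
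\]
Now $Y-H=YQ_1+(N-ENE)-G$, while $\|Y\|_\Pi=\tr\Pi\ge\|YQ_1\|_\Pi+\nu/2$. The hypothesis $\|Y-H\|_\Pi\ge\|Y\|_\Pi-\eta$ therefore yields $\nu\lesssim\omega'+\sqrt{\omega'\nu}$. Hence $\nu\lesssim\omega'$.

\emph{Step 5: conclusion.} We first prove (a)--(c) with $\omega'$ in place of $\omega$. By Lemma \ref{basic}(c) and Step 3,
\[
P(S)\le2Q_1(S)+O(\omega')\le4\vartheta(S)+O(\omega').
\]
If $S\subset\{f<\bar w\}$, then $S\subset B\cup\{w<\bar w\}$. By \eqref{kkt} and $\Pi\preceq Q_1+|N|$,
\[
\vartheta(S)\le\vartheta(B)+\Pi(S)\le\omega+Q_1(S)+\nu\le2P(S)+O(\omega').
\]
The matrix $P^\perp HP^\perp=P^\perp ENEP^\perp+P^\perp Q_1'GP^\perp$ has nuclear norm at most $\nu+\|P^\perp Q_1'\|_F\|G\|_F\lesssim\omega'$.

Finally take $S=J$ and use \eqref{light}. We get $\vartheta(J)\le C'\omega'$, with $C'$ universal and independent of $K_0$. If $K_0\ge2C'$, then $d(J)\le\vartheta(J)/K_0\le\omega'/2$, so $\omega'\le2\omega$. This proves (a)--(c). It also proves (d), since the set there is contained in $J$.
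\end{proof}

\subsection{Each Round Contracts the Defect}
We fix the constants in the following order. First, set $K=2(C_0+5)$, $\beta=1/(8(C_0+4))$ and $\delta_0=1/(2K)$. Next comes a small $\epsilon$, chosen in the proof below. Then take $c_1\ge2^{46}\vee K\vee\epsilon^{-1}$ large enough for Lemma \ref{null} with parameters $256K$ and $\epsilon$. Last, take $c_0$ large enough for Lemma \ref{counts} and for $\beta K_1\ge K_0$.

Conditional on $\Omega_0,\dots,\Omega_{l-1}$, the positions belong to $\Omega_l$ independently. Those in $\Omega_{l-1}$ do so with probability one, and the others with probability
\begin{equation}\label{fresh}
\bar p_{ij}/(1-l\bar p_{ij})\ge\bar p_{ij}.
\end{equation}

\begin{lemma}\label{round}
Let $1\le l\le L$. Conditional on $\Omega_0,\dots,\Omega_{l-1}$, with probability at least $1-(2n)^{-13}$,
\[
\delta(w^{(l)})=0\ \text{ if }\delta(w^{(l-1)})\le\delta_0,\qquad\text{and}\qquad
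\delta(w^{(l)})\le\frac{\delta_0\,p_{\min}}{16}\,\delta(w^{(l-1)})\ \text{ otherwise.}
\]
\end{lemma}

\begin{proof}
The conditioning fixes $\theta$ and $\bar w=T^2w^{(l-1)}$, and hence the number $s$ and the family $\mathcal F$ of Lemma \ref{list}. By \eqref{budget} and \eqref{fresh}, we may apply Lemma \ref{null} to $\Omega_l$ and each member of $\mathcal F$, with $t=13+C_Ks$. With probability at least $1-(2n)^{-13}$, its conclusion holds for all of them. We work on this event.

\emph{The fit.} Let $(X,w)$ be the final pair of the fitting loop. Lemma \ref{basic}(d) provides $f\le w$ such that $H=(X-M)[f]$ satisfies
\[
(P_f)_{vv}+(H^2)_{vv}\le K\theta_v,\qquad\text{with equality on }B=\{f<w\}.
\]
The dilation $H$ vanishes on $\Omega_l$. So $X[w]-H=X''[w]$ for some $X''$ that agrees with $M$ on $\Omega_l$, and the stopping rule shows that Lemma \ref{compare} applies with $\vartheta=\theta$. By its part (a),
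\[
K\theta(B)=P_f(B)+H^2(B)\le(C_0+5)\,\omega .
\]
Hence $\theta(B)\le\omega/2$, which means
\begin{equation}\label{omega}
\omega\le2\|H\|_F^2+2\eta .
\end{equation}

By part (b), the quantity $\rho$ of Lemma \ref{list} is at most $C_0\omega$. That lemma gives $P_0\in\mathcal F$ and $z$ with $\|P_{zf}-P_0\|_F^2\lesssim\omega$. Put $Z=\diag(z)$ and $\tilde H=ZHZ$. Then $\tilde H$ vanishes on $\Omega_l$ and $(\tilde H^2)_{vv}\le256K\theta_v$. Since $P_{zf}^\perp ZP_f=0$, part (c) gives
\[
\|P_{zf}^\perp\tilde HP_{zf}^\perp\|_*\le16\|P_f^\perp HP_f^\perp\|_*\lesssim\omega .
\]
Consequently
\[
\|P_0^\perp\tilde HP_0^\perp\|_*\le\|P_{zf}^\perp\tilde HP_{zf}^\perp\|_*+2\|P_{zf}-P_0\|_F\|\tilde H\|_F\lesssim\omega .
\]
Lemma \ref{null} now yields $\|H\|_F^2\lesssim\|\tilde H\|_F^2\lesssim\epsilon(\omega+(1+s)\theta_*)$. Combine this with \eqref{omega} and $\eta\le\theta_*/\Lambda\le\epsilon\theta_*$. For $\epsilon$ small enough, we obtain
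\begin{equation}\label{small}
\omega\lesssim\epsilon(1+s)\theta_* .
\end{equation}
Let $J=\{f<T\Gamma^2\}$. Since $\bar w_*\ge T^2$, part (d) gives $\theta(J)\le C_0\omega$. All entries of $H$ are at most $\sqrt{K/\Lambda}\le1$ in magnitude, so
\begin{equation}\label{accurate}
|X_{ij}-M_{ij}|\le T^{-2}\Gamma^{-4}\qquad\text{for }i,j\notin J .
\end{equation}

\emph{The rebalancing.} Let $w'=\Bal(X,T\bm 1,\beta\theta)$. Choose $0<w''\le w'$ equal to $w'$ off $J$, and so small on $J$ that $\|(X-M)[w'']\|_*\le\eta$. This is possible by \eqref{accurate}, because $(2n)^2\Gamma^{-4}<\eta$. Lemma \ref{basic}(d) provides $g\le w''$ with $(P_g)_{vv}\le\theta_v/4$, with equality on $B_1=\{g<w''\}$.

Since $\|(X-M)[g]\|_*\le\eta$, Lemma \ref{compare} applies to $w'$ and $g$, with $\vartheta=\beta\theta$. Its error parameter is at most
\[
\omega_1:=\beta\theta(B_1)+\beta\theta(J)+2\eta .
\]
Part (a) gives $\theta(B_1)/4=P_g(B_1)\le4\beta\theta(B_1)+C_0\omega_1$. By the choice of $\beta$, this implies $\theta(B_1)\lesssim\theta(J)+\eta\lesssim\omega$. Part (d) then gives $\theta(\{g<1\})\le C_0\omega_1/\beta\lesssim\omega$.

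We have $g\le w^{(l)}=1\vee w'$, with equality off $B_1\cup J\cup\{g<1\}$. Therefore, by \eqref{small},
\[
\delta(w^{(l)})\lesssim\epsilon(1+s)\theta_* .
\]
If $\delta(w^{(l-1)})\le\delta_0$, then $s=0$. For small $\epsilon$ the new defect is then less than $\theta_*$, so it is zero. Otherwise, by \eqref{budget},
\[
(1+s)\theta_*\lesssim\delta(w^{(l-1)})\,\theta_*\log(2n)\le p_{\min}\,\delta(w^{(l-1)}).
\]
None of the implied constants depends on $\epsilon$, $c_1$ or $c_0$, so a small enough $\epsilon$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
For the last step we use the optimal guarantee for uniform sampling \cite{Har1,Yan}, in the form stated in \cite[Proposition 4]{Har2}.

\begin{theorem}[Hariri]\label{uniform}
Let $Y$ be a fixed $a\times a$ matrix of rank $r$ whose row and column leverage scores are at most $\mu r/a$, where $\mu\ge1$. Draw at least $2^{40}\mu ra\log(2a)$ positions independently and uniformly. With probability at least $1-(2a)^{-3}$, $Y$ is the unique matrix of least nuclear norm with its values at those positions.
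\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The number of convex programs is bounded by Lemma \ref{loop}. Taking all rows in \eqref{margin} shows that $L\le n$. Hence \eqref{budget} and the conclusion of Lemma \ref{round} for every $l\le L$ all hold, except with probability $2(2n)^{-12}$.

On this event, either the defect is at most $\delta_0$ at some index less than $L-1$, or by \eqref{rounds}
\[
\delta(w^{(L-1)})\le8r\,(\delta_0/8)^{L-1}(p_{\min}/2)^{L-1}\le\delta_0 .
\]
In both cases $\delta(w^{(L)})=0$. In other words, the leverage scores of $\bm RM\bm C$ are at most $\theta_v/4$.

Condition on $\Omega_0,\dots,\Omega_L$. We reduce to Theorem \ref{uniform} by splitting coordinates, following \cite[Section 2.1]{Har2}. Let $m_v=\lceil\theta_v/\theta_*\rceil\le n\wedge(2\theta_v/\theta_*)$ and $a=(2n)^4$. For $Z\in\mathbb R^{n\times n}$, form $\mathcal L(Z)$ by replacing each entry $Z_{ij}$ with an $m_i\times m_j$ block of entries $Z_{ij}/\sqrt{m_im_j}$, and then padding with zeros to size $a\times a$. The map $\mathcal L$ is injective and preserves nonzero singular values. The leverage scores of $\mathcal L(\bm RM\bm C)$ are at most $\theta_*$.

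Draw a Poisson number of uniform positions in the $a\times a$ array, with mean $2^{41}\theta_*a^2\log(2a)$. Since $\theta_*\ge n^{-2}$, the number drawn is at least half its mean except with probability $(2n)^{-12}$. By Theorem \ref{uniform}, $\mathcal L(\bm RM\bm C)$ is then the unique minimizer, except with a further probability $(2n)^{-12}$.

The blocks are hit independently. Block $(i,j)$ is hit with probability at most
\[
2^{41}m_im_j\theta_*\log(2a)\le\Lambda\theta_i\theta_j/\theta_*\le\bar p_{ij}.
\]
By \eqref{fresh}, we may couple the draws with $\Omega=\Omega_{L+1}$ so that every block hit corresponds to an element of $\Omega$. If $X\ne M$ is feasible for \eqref{wnn}, then $\mathcal L(\bm RX\bm C)$ agrees with $\mathcal L(\bm RM\bm C)$ at every drawn position. Hence $\|\bm RX\bm C\|_*>\|\bm RM\bm C\|_*$. The total failure probability is at most $4(2n)^{-12}\le(2n)^{-10}$.
\end{proof}

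\subsection{Necessity of the Margin and Comparison with Incoherence}
\begin{proof}[Proof of Theorem \ref{converse}]
Fix a column $j$ and a set $S$ of rows. The vectors in the column space of $M$ that are supported on $S$ form a space of dimension $d(S)$. If fewer than $d(S)$ positions of $S\times\{j\}$ are observed, some nonzero $x$ in this space vanishes at all of them. For small $t$, the matrix $M+txe_j^T$ then has rank $r$ and agrees with $M$ on $\Omega$.

So at least $d(S)$ of these positions are observed with probability at least $1/2$. Their expected number $p_j^c\sum_{i\in S}p_i^r$ is therefore at least $d(S)/2$. Sets of columns are handled by transposition.
\end{proof}

We finish by verifying Note 1. Let $M$ have coherence $\mu_0$, and put $k=\lfloor n/(\mu_0r)\rfloor$. For a set $S$ of rows,
\[
d(S)\le P_{\bm 1}(S)\le|S|\mu_0r/n .
\]
Thus $S$ contains $d(S)$ disjoint sets of $k$ rows, and likewise for columns. So \eqref{old} implies \eqref{margin}.

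Now suppose \eqref{old} holds with $\lambda=c_0L\log(2n)$. The first inequality in \eqref{thetaS} gives $\theta(S)\ge K_1\ge4$ for every set of $k$ rows. A unit vector $x$ in the column space has $x_i^2\le\mu_0r/n$ for all $i$, and hence $\sum_i\theta_ix_i^2\ge4\mu_0r/n$. As in \cite{CBSW}, it follows that
\[
(P_{w^{(0)}})_{ii}=\max_x\frac{\theta_ix_i^2}{\sum_{i'}\theta_{i'}x_{i'}^2}\le\frac{\theta_i}4,
\]
and likewise for columns. So $\delta(w^{(0)})=0$, and the proof of Theorem \ref{main} goes through without \eqref{rounds}.

\section{Conclusion}
With weights learned from the observed values, weighted nuclear norm minimization recovers every low rank matrix from an unknown product distribution, within a factor $O(L\log n)$ of the sampling rate at which that matrix becomes identifiable. The factor has the optimal order $\log n$ whenever $p_{\min}\le r^{-\gamma}$. We have not shown that $L$ can be taken constant for coherent matrices when $p_{\min}=r^{-o(1)}$; there our bound is $O(\log n\log2r)$ at worst. We have also made no attempt to optimize the number of convex programs, and we do not treat noisy observations.

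\end{document}
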